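\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathsf E}
\newcommand{\Prob}{\mathrm P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\K}{\mathcal K}

\begin{document}

\title[Optimal confidence bands for moving averages]{Optimal bootstrap confidence bands for L\'evy-driven moving average processes observed at high frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct confidence bands for the L\'evy density of the process driving a continuous-time moving average, using high-frequency observations of the moving average itself. Belomestny, Ivanova and Orlova obtained bootstrap bands of width $(n\Delta h^3)^{-1/2}\sqrt{\log n}$ after replacing these data by an auxiliary L\'evy process. We show that a spectral estimator built from two finite-difference filters is asymptotically equivalent to the kernel estimator that sees every jump of the driver. This gives valid multiplier bootstrap bands of width $(n\Delta h)^{-1/2}\sqrt{\log(1/h)}$, under weaker moment and sampling conditions. We also determine the minimax width, up to constants, for every mesh that decreases at least polynomially in the time horizon. For fine meshes this width is unattainable in the auxiliary model.
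\end{abstract}

\maketitle

\section{Introduction}

Given a two-sided L\'evy process $L$ and a deterministic function $\K$, the stationary process
\begin{equation}\label{Z}
Z_t=\int_\R \K(t-s)\,dL_s
\end{equation}
is called a L\'evy-driven moving average. The integral exists whenever $L$ has finite variance and $\K\in L^1\cap L^2$, see Rajput and Rosi\'nski \cite{RR}. Ornstein--Uhlenbeck processes, their well-balanced versions and CARMA processes all have this form. We study inference on the L\'evy density $\nu$ of $L$ when $Z$ is recorded at about $n$ times with mesh $\Delta\to0$ and horizon $T=n\Delta\to\infty$.

When $L$ itself is observed, confidence bands for $\nu$ are due to Figueroa-L\'opez \cite{FL}, Konakov and Panov \cite{KP} and, with bootstrap calibration, Kato and Kurisu \cite{KK}. For moving averages, estimators based on the marginal law of $Z$ were studied in \cite{BPW,BOP,KRSW}. Kurisu \cite{Ku} constructed bands for compound Poisson-driven Ornstein--Uhlenbeck processes under macroscopic sampling. At high frequency, Brockwell and Schlemm \cite{BS} and Ferrazzano and Fuchs \cite{FF} recover increments of the driver of a CARMA process, and \cite{BS} uses them for parametric estimation.

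The closest work is that of Belomestny, Ivanova and Orlova \cite{BIO}, who consider
\[
\K_\alpha(x)=(1-\alpha|x|)_+^{1/\alpha},\qquad 0<\alpha<1 .
\]
To avoid the serial dependence of $Z$, they suppose that one observes a L\'evy process $X$ for which $X_1$ has the limit law of $(Z_\Delta-Z_0)/\Delta$. They assume six moments, a pilot estimator of the volatility and a bandwidth with $h^3\gtrsim\Delta$. Their main theorem then gives a multiplier bootstrap band for $\rho(x)=x^2\nu(x)$ of width $O_\Prob((Th^3)^{-1/2}\sqrt{\log n})$.

We improve this theorem in three ways.
\begin{enumerate}
\item Our data are the dependent observations of $Z$. The kernel may be any member of a class containing all $\K_\alpha$ and the CARMA kernels.
\item The width is of order $(Th)^{-1/2}\sqrt{\log(1/h)}$. The mesh need only satisfy $\Delta\log^4T=o(h^2)$, no volatility estimator is used, and the coverage error is bounded uniformly over a class of drivers.
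\item For compactly supported kernels such as $\K_\alpha$ we find the minimax width jointly in $T$ and $\Delta$. For $r$-smooth $\nu$ and fine meshes it is $(\log T/T)^{r/(2r+1)}$. No method based on $X$ can do better than $(\log T/T)^{r/(2r+3)}$.
\end{enumerate}

A jump of $L$ is visible in the higher-order differences of $Z$, but it is divided among several of them in proportions that depend on its unobserved position between the sampling times. This effect is known from the power variation theory of Basse-O'Connor, Lachi\`eze-Rey and Podolskij \cite{BLP}. Our main observation is that it cancels exactly when two filters are compared, see \eqref{key} below.

Several other ingredients are borrowed. The spectral approach follows \cite{NR,KK,BIO}, and a series inversion of dilation operators appears in \cite{KRSW}. Strong approximation is used as in \cite{FL}, and the bootstrap analysis relies on Chernozhukov, Chetverikov and Kato \cite{CCK14,CCK15}. The oscillating alternatives in the lower bound are standard in deconvolution \cite{Fan}. A related absence of asymptotic loss was found by Vetter \cite{Ve} for L\'evy processes observed with noise.

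Section~\ref{sec:setup} introduces the model and the estimator. The bands and the three theorems are in Section~\ref{sec:main}. Section~\ref{sec:ex} specialises them to $\K_\alpha$, and Section~\ref{sec:proofs} gives the proofs.

\section{Set-up}\label{sec:setup}

Let $L$ have the characteristic exponent
\[
\psi(u)=\ii\gamma u-\tfrac12\sigma^2u^2+\int(e^{\ii uz}-1-\ii uz)\,\nu(z)\,dz .
\]
Its jump measure is $N(ds,dz)$, and $\widetilde N$ is the compensated version. For $g\in L^1\cap L^2$, the variable $\int g\,dL$ has characteristic function $\exp\int\psi(ug(s))\,ds$. We write $\varphi_f(u)=\int e^{\ii ux}f(x)\,dx$ and $\|f\|_E=\sup_E|f|$.

The kernel $\K\in L^1\cap L^2$ is known. We assume throughout that, for some integer $d\ge0$ and some $c_\K\ne0$,
\begin{equation}\label{K}
\K^{(d+1)}=c_\K(\delta_0+k)
\end{equation}
in the sense of distributions. Here $k\in L^q$ for some $q\in(1,\infty]$, and $k$ is bounded near $0$ and decays exponentially at infinity. Put $\beta=1-1/q$.

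For $\K_\alpha$, condition \eqref{K} holds with
\[
d=1,\qquad c_\K=-2,\qquad k(x)=-\tfrac{1-\alpha}2(1-\alpha|x|)^{1/\alpha-2}\,1_{\{|x|<1/\alpha\}} .
\]
It also holds for $e^{-\lambda|x|}$ and $x^de^{-\lambda x}1_{\{x\ge0\}}$ with $\lambda>0$, and for causal CARMA$(P,Q)$ kernels with $d=P-Q-1$.

We observe $Z_{j\Delta}$ for $-2d\le j\le n$. With $\nabla Z_t=Z_t-Z_{t-\Delta}$, define
\[
Y_{i,j}=\frac1{c_\K\Delta^d}\sum_{l=0}^{d-1+i}\nabla^{d+1}Z_{(j-l)\Delta},\qquad i=0,1,\quad j=1,\dots,n .
\]
Let the B-spline $S$ be the $(d+1)$-fold convolution power of $1_{[0,1)}$, and set
\[
b_i(s)=\sum_{l=0}^{d-1+i}S(s/\Delta-l),\qquad g_i=b_i+b_i*k .
\]
Lemma~\ref{filters} shows that $Y_{i,j}=\int g_i(j\Delta-s)\,dL_s$. It also shows that, whenever $f(0)=0$,
\begin{equation}\label{key}
\sum_{j\in\mathbb Z}\bigl[f(z\,b_1(j\Delta-s))-f(z\,b_0(j\Delta-s))\bigr]=f(z)\qquad\text{for all }s,z\in\R .
\end{equation}

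Let $\Phi_i=e^{\Psi_i}$ be the characteristic function of $Y_{i,1}$. Then $(\Psi_1-\Psi_0)/\Delta=\mathcal A\psi$, where
\[
\mathcal Af(u)=\frac1\Delta\int\bigl[f(ug_1(s))-f(ug_0(s))\bigr]ds,\qquad f\in C^1,\ f(0)=0 .
\]
By \eqref{key}, $\mathcal A$ would be the identity if $k$ were zero. We correct for $k$ with a fixed number $M$ of terms of a Neumann series:
\[
\mathcal E=\mathrm{Id}-\mathcal A,\qquad \mathcal Q=\sum_{m=0}^{M-1}\mathcal E^m,\qquad\text{so that}\quad \mathcal Q\mathcal A=\mathrm{Id}-\mathcal E^M .
\]

Fix an even real Schwartz function $W$ such that $\varphi_W$ is supported in $[-1,1]$ and equals $1$ near $0$. For a bandwidth $h=h_n$ let
\[
\mathsf F[f](x)=\frac1{2\pi}\int e^{-\ii ux}f(u)\varphi_W(uh)\,du .
\]
Put $\widehat\Phi_i(u)=n^{-1}\sum_{j=1}^ne^{\ii uY_{i,j}}$, and let $\widehat\Psi_i$ be its continuous logarithm on $[-2/h,2/h]$ with $\widehat\Psi_i(0)=0$. Our estimator is
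\begin{equation}\label{est}
\widehat\nu_n=\mathsf F\bigl[\mathcal Q(\widehat\Psi_1-\widehat\Psi_0)/\Delta\bigr].
\end{equation}
By Lemma~\ref{operator}, only frequencies in $[-2/h,2/h]$ enter \eqref{est} when $\Delta$ is small. If some $\widehat\Phi_i$ has a zero there, we set $\widehat\nu_n=0$.

\section{Main results}\label{sec:main}

\subsection{Construction of confidence bands}

Let $I\subset\R\setminus\{0\}$ be compact. Let $I_1$ and $I_2$ be its closed $\delta$- and $2\delta$-neighbourhoods, with $\delta>0$ fixed so that $0\notin I_2$. Write
\[
w_x(y)=W((y-x)/h),\qquad \bar w_x=w_x1_{I_2}.
\]
A statistician who saw the jumps of $L$ could use the oracle estimator
\[
\nu_n^\circ(x)=\frac1{Th}\int_0^T\!\!\int\bar w_x(z)\,N(ds,dz),\qquad\text{with mean}\quad \nu_h(x)=\frac1h\int\bar w_x\,\nu .
\]
The covariance of $Th\,\nu_n^\circ$ is $\Sigma(x,y)=T\int\bar w_x\bar w_y\,\nu$. Put $s^2(x)=\Sigma(x,x)$, and let $\mathbb T_n^G$ be a continuous centred Gaussian process on $I$ with covariance $\Sigma(x,y)/(s(x)s(y))$.

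\subsection*{Gaussian multiplier bootstrap}
The cancellation in \eqref{key} involves neighbouring indices, so the multipliers are attached to blocks. Partition $\{1,\dots,n\}$ into consecutive blocks $\mathcal B_l$ such that the intervals $\mathcal T_l=\bigcup_{j\in\mathcal B_l}((j-1)\Delta,j\Delta]$ have lengths between $\log^2T$ and $3\log^2T$. Define
\[
\widehat\eta_l(x)=\sum_{j\in\mathcal B_l}\bigl[\bar w_x(Y_{1,j})-\bar w_x(Y_{0,j})\bigr],\qquad \widehat s_n^{\,2}(x)=\sum_l\widehat\eta_l(x)^2 .
\]
With independent standard normal variables $\omega_l$, independent of the data, set
\[
\widehat{\mathbb T}_n^{MB}(x)=\frac1{\widehat s_n(x)}\sum_l\omega_l\,\widehat\eta_l(x).
\]
For $\tau\in(0,1)$, let $\widehat c_n$ be the conditional $(1-\tau)$-quantile of $\|\widehat{\mathbb T}_n^{MB}\|_I$. The band is
\[
\widehat{\mathcal C}^{MB}_{1-\tau}(x)=\Bigl[\widehat\nu_n(x)-\frac{\widehat s_n(x)\widehat c_n}{Th},\ \widehat\nu_n(x)+\frac{\widehat s_n(x)\widehat c_n}{Th}\Bigr],\qquad x\in I .
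\]
It may be defined arbitrarily if $\widehat s_n$ has a zero on $I$. Multiplication by $x^2$ turns it into a band for $\rho$.

\subsection{Validity of bootstrap confidence bands}

Fix $p>2$ and $r,\varsigma,R,\varepsilon>0$. We denote by $C^r$ the H\"older space of functions with $\lceil r\rceil-1$ bounded derivatives, the last of which is H\"older of order $r-\lceil r\rceil+1$.

\begin{assumption}\label{A}
The horizon $T$ tends to infinity, and:
\begin{enumerate}
\item[(i)] $|\gamma|+\sigma^2+\int(z^2+|z|^p)\nu(z)\,dz\le R$, and $\nu(z)\le R|z|^{-3-\varsigma}$ for $z\ne0$;
\item[(ii)] on $I_2$, $\nu$ is at least $1/R$ and agrees with a function of $C^r(\R)$-norm at most $R$;
\item[(iii)] $T^{2/p-1+\varepsilon}\le h\le T^{-\varepsilon}$ and $\kappa:=\Delta/h^2\le\log T$;
\item[(iv)] $(\Delta/h+\Delta^\beta)^M\le h/T$.
\end{enumerate}
\end{assumption}

Let $\mathcal P$ be the class of triplets $(\gamma,\sigma,\nu)$ satisfying (i) and (ii). Constants $c,C>0$, and those hidden in $\lesssim$, depend only on $\K,W,I,\delta,p,r,\varsigma,R,\varepsilon,M,\tau$. All bounds hold for large $T$, uniformly over $\mathcal P$. Since $W$ decays rapidly and its moments of positive order vanish, Taylor's formula gives
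\begin{equation}\label{bias}
\|\nu_h-\nu\|_I\le C_0h^r,\qquad s^2(x)=Th\bigl(\|W\|_2^2\,\nu(x)+o(1)\bigr)\quad\text{uniformly on }I .
\end{equation}

\subsection*{Discussion}
Given (iii), condition (iv) holds for every $M>2/(\varepsilon\beta)$. Condition (i) allows a Brownian part and stable-like small jumps of any index in $(0,2)$. Smoothness of $\nu$ is needed only near $I$.

We use positivity of $\nu$ near $I$ for studentisation. Apart from this, Assumption~\ref{A} follows from the assumptions of \cite{BIO}, with $p=6$ and $\varsigma=1/3$. Indeed, the bandwidth conditions there are
\[
h^3\gtrsim\Delta,\qquad h^{r+1}\sqrt T=o(\log(1/h)),\qquad \log n=o(Th^3).
\]
They force $r\ge1/2$, $T^{-1/3}\le h\le T^{-\varepsilon}$ and $\kappa\lesssim h$. Also, $\rho$ is assumed there to be globally $r$-smooth with $\int z^4\rho<\infty$. Smoothing $\rho$ with a compactly supported kernel of high order and bandwidth $b\le1$ gives $\rho(z)\lesssim b^r+b^{-1}|z|^{-4}$ for large $|z|$. Hence $\rho(z)\lesssim|z|^{-4r/(r+1)}\le|z|^{-4/3}$.

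\medskip
For a sufficiently small constant $c>0$, put
\[
\bar\kappa=\kappa+T^{-c},\qquad a_n=\sqrt{\frac{\log T}{Th}},\qquad e_n=\bar\kappa^{1/8}\sqrt{\log T}.
\]

\begin{thm}[Oracle and Gaussian approximation]\label{thm1}
Let Assumption~\ref{A} hold.

\textup{(a)} There is an event $\Omega_n$ with $\Prob(\Omega_n^c)\le Ce^{C\kappa}T^{-1/2}$ such that
\[
\E\bigl[\|\widehat\nu_n-\nu_n^\circ\|_I\,1_{\Omega_n}\bigr]\le Ce^{C\kappa}\sqrt{\bar\kappa}\;a_n .
\]

\textup{(b)} We have
\[
\sup_{z}\Bigl|\Prob\bigl\{\|Th(\widehat\nu_n-\nu_h)/s\|_I\le z\bigr\}-\Prob\bigl\{\|\mathbb T_n^G\|_I\le z\bigr\}\Bigr|\le Ce_n .
\]
With $\nu$ in place of $\nu_h$, the bound becomes $C(e_n+h^r\sqrt{Th\log T})$.
\end{thm}

\begin{thm}[Validity of bootstrap confidence bands]\label{thm2}
Under Assumption~\ref{A},
\[
\sup_{\mathcal P}\Bigl|\Prob\bigl\{\nu(x)\in\widehat{\mathcal C}^{MB}_{1-\tau}(x)\ \ \forall x\in I\bigr\}-(1-\tau)\Bigr|\le C\bigl(e_n+h^r\sqrt{Th\log T}\bigr).
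\]
The band enlarged by $C_0h^r$ on each side has coverage at least $1-\tau-Ce_n$. If $\Delta\log^4T=o(h^2)$, then $e_n\to0$ and, uniformly in $x\in I$, the length of $\widehat{\mathcal C}^{MB}_{1-\tau}(x)$ is at most
\[
(2+o_\Prob(1))\,\|W\|_2\sqrt{\frac{2\nu(x)\log(1/h)}{n\Delta h}} .
\]
\end{thm}

To describe the best possible width, let
\[
h_*=\Bigl(\frac{\log T}T\Bigr)^{1/(2r+1)},\qquad \kappa_*=\frac\Delta{h_*^2},\qquad \bar h^2=h_*^2+\frac\Delta{\log(e+\kappa_*)} .
\]
The auxiliary process $X$ of \cite{BIO} is the L\'evy process with exponent
\begin{equation}\label{X}
u\mapsto\frac2{1-\alpha}\int_0^1\psi(uy)\,y^{\frac{2\alpha-1}{1-\alpha}}\,dy .
\end{equation}

\begin{thm}[Optimal width]\label{thm3}
Let $p>2+1/r$, $\Delta\le T^{-\varepsilon}$ and $\tau\in(0,1)$. The following statements hold for large $T$.

\textup{(a)} For suitable constants $A$ and $M$, the estimator \eqref{est} with $h=A\bar h$ satisfies
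\[
\inf_{\mathcal P}\Prob\bigl\{\|\widehat\nu_n-\nu\|_I\le C\bar h^r\bigr\}\ge1-\tau .
\]

\textup{(b)} Suppose that $I$ contains a nondegenerate interval and that $R$ is large enough. Let $\K$ have compact support and $d\ge1$, as $\K_\alpha$ does. Then every estimator $\widetilde\nu$ based on $(Z_{j\Delta})_{-2d\le j\le n}$ satisfies
\[
\sup_{\mathcal P}\Prob\bigl\{\|\widetilde\nu-\nu\|_I>c\,\bar h^r\bigr\}\ge1-\tau .
\]

\textup{(c)} Let $\K=\K_\alpha$, with $I$ and $R$ as in \textup{(b)}. For estimators based on the whole path $(X_t)_{0\le t\le T}$, the bound in \textup{(b)} holds with $(\log T/T)^{r/(2r+3)}$ in place of $\bar h^r$.
\end{thm}

Apply (b) to the centre of any band with coverage at least $1-\tau'$ over $\mathcal P$. For some triplet in $\mathcal P$, its maximal width then exceeds $2c\bar h^r$ with probability at least $1-\tau-\tau'$. By (a), the band $\widehat\nu_n\pm C\bar h^r$ attains this order.

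\subsection*{Discussion on choosing $\Delta$, $n$ and $h$}
We have $\bar h\asymp h_*$ exactly when $\Delta\lesssim h_*^2$. So, in the setting of Theorem~\ref{thm3}(b), the mesh condition of Theorem~\ref{thm2} is sharp up to logarithms at $h=h_*$.

If $\Delta\log^4T=o(h_*^2)$, the enlarged bootstrap band with $h=h_*$ has minimax width. Asymptotically exact coverage needs undersmoothing, for example $h=(T\log^2T)^{-1/(2r+1)}$ with $\Delta\log^4T=o(h^2)$, and this costs a logarithmic factor. For coarser meshes the optimal band in Theorem~\ref{thm3}(a) has a deterministic radius, and we make no claim about bootstrap calibration. All these choices of $h$ use the value of $r$.

\section{An example}\label{sec:ex}

For $\K=\K_\alpha$ the two filters do not depend on $\alpha$:
\begin{align*}
Y_{0,j}&=-\frac{Z_{j\Delta}-2Z_{(j-1)\Delta}+Z_{(j-2)\Delta}}{2\Delta},\\
Y_{1,j}&=-\frac{Z_{j\Delta}-Z_{(j-1)\Delta}-Z_{(j-2)\Delta}+Z_{(j-3)\Delta}}{2\Delta}.
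\end{align*}
Consider a jump of size $z$ at relative position $u$ in its sampling interval. To leading order it contributes $(1-u)z$ and $uz$ to the sequence $Y_0$. It contributes $(1-u)z$, $z$ and $uz$ to the sequence $Y_1$. Only $z$ survives in the difference of the two empirical measures. The parameter $\alpha$ enters the procedure only through $\mathcal Q$. If the mesh is so fine that (iv) holds with $M=1$, then $\alpha$ need not be known.

For $r>1/2$, every mesh admitted in \cite{BIO} is smaller than $h_*^2$ by a power of $T$. For these meshes the table lists the exponent $a$ in the width $T^{-a}$, ignoring logarithms.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|c|ccc}
 & a & r=1 & r=2 & r=4\\ \hline
\text{best width permitted by the conditions of \cite{BIO}} & \frac{2r-1}{4r+4} & 1/8 & 1/4 & 7/20\\
\text{lower bound for all methods based on }X & \frac r{2r+3} & 1/5 & 2/7 & 4/11\\
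\text{Theorems \ref{thm2} and \ref{thm3}, based on }Z & \frac r{2r+1} & 1/3 & 2/5 & 4/9
\end{array}
\]

\section{Proofs}\label{sec:proofs}

Besides textbook inequalities (symmetrisation, Dudley, Borell, Fano), we use five known results.

\smallskip\noindent\textbf{(F1)} Let $Y=\int\mathbf g\,dL$, where $\mathbf g$ is a vector of functions in $L^1\cap L^2$. Let $f$ be $C^1$ with bounded gradient $f'$, and let $\chi\in L^2(ds\,\nu(z)dz)$. Then
\begin{multline*}
\Var\Bigl(f(Y)-\iint\chi\,d\widetilde N\Bigr)\le\sigma^2\int\E|f'(Y)\cdot\mathbf g(s)|^2ds\\
+\iint\E|f(Y+z\mathbf g(s))-f(Y)-\chi(s,z)|^2\,\nu(z)\,dz\,ds .
\end{multline*}
This is the tensorisation of the Gaussian Poincar\'e inequality and the Poisson one \cite[Theorem 18.7]{LP}.

\smallskip\noindent\textbf{(F2)} For $m\ge2$, we have $\E|\iint\chi\,d\widetilde N|^m\le C_m[(\iint\chi^2)^{m/2}+\iint|\chi|^m]$. The integrals on the right are taken against $ds\,\nu(z)dz$ \cite[Theorem 4.4.23]{Ap}.

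\smallskip\noindent\textbf{(F3)} A bounded separable centred Gaussian process $G$ with unit variances satisfies $\sup_z\Prob\{|\sup|G|-z|\le u\}\le4u(1+\E\sup|G|)$ for $u\ge0$ \cite[Corollary 2.1]{CCK14}.

\smallskip\noindent\textbf{(F4)} Let two centred Gaussian vectors in $\R^m$, $m\ge2$, have unit variances and covariances differing by at most $u\le1$. The Kolmogorov distance between their maxima is at most $Cu^{1/3}(1\vee\log(m/u))^{2/3}$ \cite[Theorem 2]{CCK15}.

\smallskip\noindent\textbf{(F5)} A unit-rate Poisson process $\Pi$ and a Brownian motion $B$ can be coupled so that $\Prob\{\sup_{t\le t_0}|\Pi_t-t-B_t|>C\log t_0\}\le C/t_0$ for $t_0\ge2$. This is the Koml\'os--Major--Tusn\'ady approximation, see \cite[Section 7.5]{EK}.

\smallskip
Assumption~\ref{A} is in force up to the end of Section~\ref{sec:p2}. By (iii), each of $\Delta$, $\Delta/h$ and $\Delta^2/h^3$ is at most $T^{-c}$. Put $D=[0,(2d+1)\Delta]$.

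\begin{lem}\label{filters}
We have $Y_{i,j}=\int g_i(j\Delta-s)\,dL_s$, and \eqref{key} holds. The function $b_i$ takes values in $[0,1]$ and vanishes off $D$. Moreover,
\begin{gather}
\sup_s\sum_{j\in\mathbb Z}|g_i(j\Delta-s)|\lesssim1,\qquad\|g_i\|_1\lesssim\Delta,\label{g1}\\
\|g_i-b_i\|_D\lesssim\Delta,\qquad\|g_i-b_i\|_\R\lesssim\Delta^\beta,\label{g2}
\end{gather}
and $|g_i(s)|\lesssim\Delta e^{-c|s|}$ for $|s|\ge C$.
\end{lem}

\begin{proof}
Since $\nabla f=1_{[0,\Delta)}*f'$, we have $\nabla^{d+1}\K=\Delta^dS(\cdot/\Delta)*\K^{(d+1)}$ almost everywhere. With \eqref{K} this gives the representation of $Y_{i,j}$.

The integer translates of $S$ are nonnegative and sum to one, and $S$ vanishes off $[0,d+1)$. Hence $\bar S(t)=\sum_{l\ge0}S(t-l)$ equals $0$ for $t<0$ and $1$ for $t\ge d$. Also $b_i(\Delta t)=\bar S(t)-\bar S(t-d-i)$. Fix $t\in[0,1)$. Apart from zeros, the values of $b_0$ on $\Delta(t+\mathbb Z)$ are $\bar S(t+l)$ and $1-\bar S(t+l)$ for $0\le l<d$. The function $b_1$ takes the same values and one additional value $1$. This proves \eqref{key}.

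Next, $\sum_jb_i(j\Delta-s)=d+i$, so $\sum_j|g_i(j\Delta-s)|\le(d+1)(1+\|k\|_1)$. Integration over $s\in[0,\Delta)$ completes \eqref{g1}. The other bounds follow from $|b_i*k(s)|\le\int_{s-D}|k|$, H\"older's inequality and the conditions on $k$.
\end{proof}

Let $\vartheta f(y)=yf'(y)$, and introduce the norms
\[
\|f\|_*=\sup_{y\ne0}\frac{|f(y)|}{y^2},\qquad\|f\|_\circ^2=\int f(y)^2|y|^{-3-\varsigma}dy .
\]
By (i), $\int|f|\nu\le R\|f\|_*$ and $\int f^2\nu\le R\|f\|_\circ^2$. Both norms satisfy $\|f(t\,\cdot)\|=|t|^{1+a}\|f\|$, with $a=1$ and $a=\varsigma/2$ respectively.

\begin{lem}\label{operator}
\textup{(a)} There is a signed measure $\lambda$ on $\{0<|t|\le2\}$, of total variation at most $C$, such that $\mathcal Qf(u)=\int t^{-1}f(tu)\,\lambda(dt)$. The operator $\mathcal E^M$ has a representation of the same kind.

\textup{(b)} Let $f$ be smooth with $\|\vartheta^lf\|_*<\infty$ for all $l\ge0$. Suppose that, in one of the two norms, $\|\vartheta^lf\|\le bh^{-l}$ for $0\le l\le M$. Then, in that norm,
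\[
\|\mathcal E^mf\|\lesssim b\,(\Delta/h+\Delta^{a\beta})^m,\qquad m\le M .
\]
\end{lem}

\begin{proof}
(a) The operator $\mathcal A$ has such a representation. Its measure is the image of $\Delta^{-1}g_1(s)ds$ under $g_1$, minus the same expression for $g_0$. By Lemma~\ref{filters} this measure has bounded variation and is carried by $0<|t|\le1+C\Delta^\beta$. Composition of operators corresponds to multiplicative convolution of the measures, and $M$ is fixed.

(b) Integrating \eqref{key} over $s\in[0,\Delta)$ gives
\[
\mathcal Ef(y)=\sum_{i=0}^1\frac{(-1)^i}\Delta\int\bigl[f(yg_i(s))-f(yb_i(s))\bigr]ds .
\]
For $s\in D$ the integrand equals $\int_{b_i(s)}^{g_i(s)}t^{-1}(\vartheta f)(ty)\,dt$. By \eqref{g2}, its norm is $\lesssim\Delta\|\vartheta f\|$. For $s\notin D$ its norm is $|g_i(s)|^{1+a}\|f\|\lesssim\Delta^{a\beta}|g_i(s)|\,\|f\|$. Thus
\[
\|\mathcal Ef\|\lesssim\Delta\|\vartheta f\|+\Delta^{a\beta}\|f\| .
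\]
The operator $\vartheta$ commutes with dilations, and hence with $\mathcal E$ by dominated convergence. Iteration gives the claim.
\end{proof}

\begin{lem}\label{local}
Let $\|g\|_\R\le2$, $\|g\|_1\lesssim\Delta$ and $Y=\int g\,dL$. Define a measure $\Lambda$ by
\[
\int f\,d\Lambda=\frac1\Delta\int_{\{g\ne0\}}\int\frac{f(zg(s))}{|g(s)|}\,\nu(z)\,dz\,ds .
\]
Then $|\E Y|+\E Y^2\lesssim\Delta$ and $\int v^2\Lambda(dv)\lesssim1$, and $\Lambda$ has a density $\lesssim|v|^{-3-\varsigma}$. If $a\gtrsim1$ and $J\subset\{|y|\ge a\}$ has Lebesgue measure $|J|\lesssim ha$, then
\[
\Prob(Y\in J)\lesssim\Delta h,\qquad\Lambda(J)\lesssim h .
\]
\end{lem}

\begin{proof}
The moment bounds follow directly from (i). The density of $\Lambda$ is
\[
\Delta^{-1}\int\nu(v/g)\,g^{-2}ds\le R|v|^{-3-\varsigma}\Delta^{-1}\int|g|^{1+\varsigma}ds\lesssim|v|^{-3-\varsigma},
\]
which also bounds $\Lambda(J)$. Similarly, $Y$ is infinitely divisible with L\'evy density $\nu_Y(v)\lesssim\Delta|v|^{-3-\varsigma}$.

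Realise $Y$ as the value at time one of a L\'evy process, and call a jump large if its modulus exceeds $b=a/4$. By the Mecke formula,
\[
\Prob(Y\in J,\ \text{a large jump occurs})\le\int_{|v|>b}\Prob(Y+v\in J)\,\nu_Y(v)\,dv\lesssim\Delta a^{-3-\varsigma}|J|\lesssim\Delta h .
\]
Let $Y^b$ be $Y$ with its large jumps removed. Its mean and variance are $O(\Delta)$. For $|\theta|=b^{-1}\log(1/\Delta)$,
\[
\log\E e^{\theta(Y^b-\E Y^b)}\le b^{-2}e^{|\theta|b}\Var Y^b\lesssim1 .
\]
Therefore $\Prob(|Y^b|\ge a)\le\Prob(|Y^b-\E Y^b|\ge2b)\lesssim\Delta^2\le\Delta h$.
\end{proof}

\begin{lem}\label{max}
Let $\zeta_l$ be centred random functions on a compact set $E\subset I_1$, indexed by the blocks. Suppose that those with even $l$ are independent, and likewise those with odd $l$. Suppose also that
\begin{equation}\label{env}
|\zeta_l(x)|\le H_l,\qquad|\zeta_l(x)-\zeta_l(x')|\le H_l\frac{|x-x'|}h,\qquad\|H_l\|_{L^p}\lesssim\log^4T ,
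\end{equation}
and that $\sup_x\sum_l\E\zeta_l(x)^2\le vTh$. Then
\begin{equation}\label{maxineq}
\E\Bigl\|\sum_l\zeta_l^2\Bigr\|_E\lesssim(v+T^{-c})Th,\qquad\E\Bigl\|\sum_l\zeta_l\Bigr\|_E\lesssim\sqrt{(v+T^{-c})Th\log T}.
\end{equation}
If $v\lesssim1$, then also
\[
\Xi:=\E\sup_{x,y\in E}\Bigl|\sum_l\bigl(\zeta_l(x)\zeta_l(y)-\E\zeta_l(x)\zeta_l(y)\bigr)\Bigr|\lesssim T^{-c}Th .
\]
\end{lem}

\begin{proof}
We treat the two parity classes separately, so we may assume independence. There are at most $T$ blocks, so (iii) gives
\[
\E\max_lH_l^2\lesssim T^{2/p}\log^8T\le T^{-\varepsilon/2}Th .
\]
Replacing $E$ by a net of mesh $h/T^2$, with $O(T^3)$ points, changes each of the three expectations by $O(1)$. Let $A=\E\|\sum\zeta_l^2\|_E$. Symmetrisation, the maximal inequality for Rademacher sums and the Cauchy--Schwarz inequality give
\[
\Xi\lesssim1+\sqrt{\log T}\;\E\Bigl[\max_lH_l\,\Bigl\|\sum_l\zeta_l^2\Bigr\|_E^{1/2}\Bigr]\lesssim1+\sqrt{T^{-\varepsilon/3}Th\,A}.
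\]
Since $A\le vTh+\Xi$, the bounds for $A$ and $\Xi$ follow. The same tools give $\E\|\sum\zeta_l\|_E\lesssim1+\sqrt{A\log T}$.
\end{proof}

The next lemma is the main step. Fix an even $C^\infty$ probability density $V$ supported in $[-1,1]$. For $0<|t|\le2$, put $\phi_{x,t}(y)=t^{-1}V((ty-x)/h)$ and
\[
\xi_{i,l}(x,t)=\sum_{j\in\mathcal B_l}\bigl[\phi_{x,t}(Y_{i,j})-\E\phi_{x,t}(Y_{i,j})\bigr],\qquad\xi_l^\circ(x,t)=\int_{\mathcal T_l}\!\int\phi_{x,t}(z)\,\widetilde N(ds,dz).
\]

\begin{lem}\label{blocks}
Uniformly in $0<|t|\le2$, the bounds \eqref{maxineq} hold on $E=I_1$ for
\begin{enumerate}
\item[(a)] $\zeta_l=\xi_{i,l}(\cdot,t)$, with $v=1+\kappa$;
\item[(b)] $\zeta_l=(\xi_{1,l}-\xi_{0,l}-\xi_l^\circ)(\cdot,t)$, with $v=\bar\kappa$;
\item[(c)] $\zeta_l=\int\xi_l^\circ(\cdot,t)\,\lambda(dt)-\xi_l^\circ(\cdot,1)$, with $v=T^{-c}$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $a_0=\operatorname{dist}(0,I_2)$, $x\in I_1$ and $\phi=\phi_{x,t}$. The function $\phi$ is supported in $J=\{y:|ty-x|\le h\}$. This set satisfies the conditions of Lemma~\ref{local} with $a=a_0/|t|$. Moreover,
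\begin{equation}\label{phi}
\|\phi'\|_\R\lesssim h^{-1},\qquad\|\phi\|_\circ^2\lesssim t^{-2}\,\frac h{|t|}\,|t|^{3+\varsigma}\lesssim h .
\end{equation}

\emph{Step 1: independence.} Set $g_i(s)$ equal to zero for $|s|>\frac13\log^2T$. By Lemma~\ref{filters}, each $Y_{i,j}$ changes by $O(\Delta e^{-c\log^2T})$ in $L^2$. The changes in the $\xi_{i,l}$, taken in supremum norm and summed over $l$, are therefore $O(Th^{-1}e^{-c\log^2T})=o(1)$ in $L^2$. So in (a) and (b) we may work with the truncated $g_i$, which still satisfy \eqref{g1} and \eqref{g2}. Blocks of equal parity then depend on increments of $L$ over disjoint intervals.

Fix a block $\mathcal B$, with time interval $\mathcal T$. Where possible we drop the index $i$, and we write $g^j(s)=g(j\Delta-s)$. Sums over $j$ run through $\mathcal B$.

\emph{Step 2: envelopes.} Let $\mathsf e(y)=|y|1_{\{|y|\ge a_0/2\}}$. For $x,x'\in I_1$,
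\[
|\phi_{x,t}|\lesssim\mathsf e,\qquad|\phi_{x,t}-\phi_{x',t}|\lesssim\mathsf e\,|x-x'|/h .
\]
By (F2), $\int_{\mathcal T}\int\mathsf e\,dN$ has $L^p$-norm $\lesssim\log^2T$. To obtain \eqref{env} in all three cases, it remains to bound $\sum_j\mathsf e(Y_j)$.

Write $Y_j=Y_j'+Y_j''$, where $Y_j'=\iint_{|z|>1}zg^j(s)\,dN$. Then $\mathsf e(Y_j)\lesssim|Y_j'|+(Y_j'')^2$. The function $\bar g=\sum_j|g^j|$ is bounded and has integral $\lesssim\log^2T$. Hence (F2) gives
\[
\Bigl\|\sum_j|Y_j'|\Bigr\|_{L^p}\le\Bigl\|\iint_{|z|>1}|z|\bar g(s)\,dN\Bigr\|_{L^p}\lesssim\log^2T .
\]
For any signs $\epsilon_j$, the sum $\sum\epsilon_jY_j''$ is the integral of a function dominated by $\bar g$ against a L\'evy process with jumps bounded by $1$. By (F2), its $L^{2p}$-norm is $\lesssim\log^2T$. Averaging its square over the signs gives $\|\sum_j(Y_j'')^2\|_{L^p}\lesssim\log^4T$.

\emph{Step 3: linearisation in the jumps.} Let
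\[
O(g)=\iint\sum_j\phi(zg^j(s))\,\widetilde N(ds,dz),\qquad\Theta(y,v)=\phi(y+v)-\phi(y)-\phi(v).
\]
If numbers $u_j$ vanish whenever $g^j(s)=0$, then \eqref{g1} and the Cauchy--Schwarz inequality give
\begin{equation}\label{CS}
\Bigl(\sum_ju_j\Bigr)^2\lesssim\sum_{j:\,g^j(s)\ne0}\frac{u_j^2}{|g^j(s)|}.
\end{equation}
Apply (F1), then \eqref{CS}, and use stationarity. This yields
\[
\Var\Bigl(\sum_j\phi(Y_j)-O(g)\Bigr)\lesssim|\mathcal T|\Bigl(\E\phi'(Y)^2+\int\E\,\Theta(Y,v)^2\,\Lambda(dv)\Bigr),
\]
where $Y$ has the law of $Y_j$. By Lemma~\ref{local}, $\E\phi'(Y)^2\lesssim h^{-2}\Delta h=\kappa h$. Since $\phi(0)=0$,
\[
\Theta(y,v)^2\lesssim h^{-2}\min(y^2,v^2)\bigl[1_J(y)+1_J(v)+1_J(y+v)\bigr].
\]
Let $J_v=(J\cup(J-v))\cap\{|y|\ge a/2\}$, which has measure $\lesssim ha$. If $y+v\in J$, then one of $|y|,|v|$ is at least $a/2$. Consequently
\[
\Theta(y,v)^2\lesssim h^{-2}\bigl[v^21_{J_v}(y)+y^21_{J_y}(v)\bigr].
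\]
By Lemma~\ref{local}, each term in the last bracket integrates to $O(\Delta h)$. We conclude that
\begin{equation}\label{lin}
\Var\Bigl(\sum_j\phi(Y_j)-O(g)\Bigr)\lesssim|\mathcal T|\,\kappa h .
\end{equation}
Also $\Var O(g)\lesssim|\mathcal T|\int\phi^2d\Lambda\lesssim|\mathcal T|h$, by \eqref{CS} and \eqref{phi}. Lemma~\ref{max} now gives (a).

\emph{Step 4: cancellation.} In $O(g)-O(b)$, separate the terms with $j\Delta-s\in D$ from the rest. For each $s$ there are at most $2d+2$ terms of the first kind, and they occur only for $s$ in a set of measure $\lesssim|\mathcal T|$. Each is $\lesssim|z|\Delta/h$, by \eqref{g2} and \eqref{phi}. Their contribution to the variance is thus $\lesssim|\mathcal T|\Delta^2/h^2$.

In the remaining terms $b$ vanishes. By \eqref{CS} and the scaling of $\|\cdot\|_\circ$, they contribute at most a constant times
\[
|\mathcal B|\,\|\phi\|_\circ^2\int_{D^c}|g(s)|^{1+\varsigma}ds\lesssim|\mathcal T|\,h\,\Delta^{\beta\varsigma}.
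\]

Finally consider $O(b_1)-O(b_0)-\int_{\mathcal T}\int\phi\,d\widetilde N$. By \eqref{key}, its integrand vanishes unless $s$ is within $(2d+2)\Delta$ of an endpoint of $\mathcal T$. There it is $\lesssim|z|$, so the variance is $O(\Delta)$. Combining these bounds with \eqref{lin}, we find in case (b) that
\[
\E\zeta_l(x)^2\lesssim|\mathcal T_l|\,h\,\bigl(\kappa+\Delta^2/h^3+\Delta^{\beta\varsigma}+\Delta/h\bigr)\lesssim|\mathcal T_l|\,h\,\bar\kappa .
\]

In case (c), $\zeta_l(x)=\int_{\mathcal T_l}\int(\mathcal Q-\mathrm{Id})\phi_{x,1}\,d\widetilde N$. Since $\|\vartheta^m\phi_{x,1}\|_\circ\lesssim h^{1/2-m}$, Lemma~\ref{operator}(b) gives
\[
\E\zeta_l(x)^2\lesssim|\mathcal T_l|\,h\,(\Delta/h+\Delta^{\beta\varsigma/2})^2 .
\]
Lemma~\ref{max} completes both cases.
\end{proof}

\begin{lem}\label{ecf}
Let $\mathbb D_i=\widehat\Phi_i-\Phi_i$. Then $\E|\mathbb D_i(u)|^2\lesssim u^2\Delta/n$ for all $u$. The function $v\mapsto\Psi_i(v/h)$ and its first two derivatives are $O(\kappa)$ on $[-2,2]$. The event
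\[
\Omega_n=\bigl\{|\mathbb D_i/\Phi_i|\le1/2\text{ on }[-2/h,2/h],\ i=0,1\bigr\}
\]
satisfies $\Prob(\Omega_n^c)\lesssim e^{C\kappa}T^{-1/2}$.
\end{lem}

\begin{proof}
By (F1), applied to real and imaginary parts, and by \eqref{g1},
\[
\E|\mathbb D_i(u)|^2\lesssim\frac{u^2}{n^2}\int\Bigl(\sum_{j=1}^n|g_i(j\Delta-s)|\Bigr)^2ds\lesssim\frac{u^2\Delta}n .
\]
The second claim follows from $\Psi_i(0)=0$ and $|\Psi_i'(0)|+\|\Psi_i''\|_\R\lesssim\Delta$. Next, $\mathbb D_i(0)=0$ and $\E|\mathbb D_i'(u)|^2\le\E Y_{i,1}^2\lesssim\Delta$. Hence
\[
\E\sup_{|u|\le2/h}|\mathbb D_i(u)|^2\le2\int_{-2/h}^{2/h}\E|\mathbb D_i\mathbb D_i'|\,du\lesssim\kappa n^{-1/2}.
\]
As $|\Phi_i|\ge e^{-C\kappa}$ on this range, Markov's inequality gives the last claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

On $\Omega_n$ we have $\widehat\Psi_i-\Psi_i=\mathbb D_i/\Phi_i+O(|\mathbb D_i/\Phi_i|^2)$ on $[-2/h,2/h]$. By Lemma~\ref{operator}(a),
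\begin{equation}\label{dec}
\widehat\nu_n=\mathsf F[\psi-\mathcal E^M\psi]+\int(R_{1,t}-R_{0,t})\,\lambda(dt)+R^{(2)},\qquad R_{i,t}=\mathsf F\Bigl[\frac{\mathbb D_i(t\,\cdot)}{t\Delta\,\Phi_i(t\,\cdot)}\Bigr].
\end{equation}
By Lemma~\ref{ecf}, the quadratic remainder satisfies
\[
\E\bigl[\|R^{(2)}\|_\R1_{\Omega_n}\bigr]\lesssim\frac{e^{C\kappa}}{nh^3}=\frac{\kappa e^{C\kappa}}{Th}.
\]

\emph{Step 1: the deterministic term.} We have $h\,\mathsf F[u\mapsto e^{\ii uy}](x)=w_x(y)$. Put $\widetilde w_x(y)=w_x(y)-w_x(0)-yw_x'(0)$. Differentiation in $y$ and Fubini's theorem give
\[
h\,\mathsf F[\psi(t\,\cdot)](x)=\gamma t\,w_x'(0)+\tfrac12\sigma^2t^2w_x''(0)+\int\widetilde w_x(tz)\,\nu(z)\,dz .
\]
Let $x\in I$. Since $W$ is a Schwartz function and $h\le T^{-\varepsilon}$, each function $y^mw_x^{(l)}(y)$ is $O(T^{-2})$ outside $I_2$. Using Taylor's formula near $0$, we get
\[
\|\widetilde w_x-\bar w_x\|_*\lesssim T^{-2},\qquad\|\vartheta^l\widetilde w_x\|_*\lesssim h^{-l}\quad(l\le M).
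\]
Lemma~\ref{operator} and (iv) therefore yield
\[
\|\mathsf F[\psi-\mathcal E^M\psi]-\nu_h\|_I\lesssim h^{-1}\bigl(T^{-2}+(\Delta/h+\Delta^\beta)^M\bigr)\lesssim T^{-1}.
\]

\emph{Step 2: localisation.} Let $\mu$ be twice continuously differentiable and supported in $[-1,1]$. Let $\mathcal M_\mu$ be the operator that multiplies the Fourier transform by $\mu(uh)$. Its convolution kernel is bounded by $C\|\mu\|_{C^2}h^{-1}(1+|y|/h)^{-2}$. Splitting the convolution at $|y|=\delta$ gives
\begin{equation}\label{mult}
\|\mathcal M_\mu G\|_I\lesssim\|\mu\|_{C^2}\,\mathsf N(G),\qquad\mathsf N(G):=\|G\|_{I_1}+h^{3/2}\|G\|_{L^2(\R)}.
\end{equation}

For $x\in\R$ let $G_{i,t}(x)=(Th)^{-1}\sum_l\xi_{i,l}(x,t)$. Its Fourier transform is $\varphi_V(uh)\mathbb D_i(tu)/(t\Delta)$. Plancherel's identity and Lemma~\ref{ecf} give
\begin{equation}\label{L2}
h^{3/2}\,\E\|G_{i,t}\|_{L^2}\lesssim T^{-1/2}\le\sqrt h\,a_n .
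\end{equation}
With Lemma~\ref{blocks}(a), this shows that $\E\,\mathsf N(G_{i,t})\lesssim\sqrt{1+\kappa}\,a_n$.

Since $\varphi_V\ge\cos1$ on $[-1,1]$, the function $\mu_0=\varphi_W/\varphi_V$, extended by zero, is smooth. We have
\[
R_{i,t}=\mathcal M_{\mu_0}G_{i,t}+\mathcal M_{\mu_{i,t}}G_{i,t},\qquad\mu_{i,t}(v)=\mu_0(v)\bigl(e^{-\Psi_i(tv/h)}-1\bigr).
\]
Lemma~\ref{ecf} gives $\|\mu_{i,t}\|_{C^2}\lesssim\kappa e^{C\kappa}$. By \eqref{mult}, uniformly in $t$,
\[
\E\|\mathcal M_{\mu_{i,t}}G_{i,t}\|_I\lesssim\kappa e^{C\kappa}a_n .
\]

\emph{Step 3: comparison with the oracle.} Put
\[
G=\int(G_{1,t}-G_{0,t})\,\lambda(dt),\qquad G^\circ(x)=\frac1{Th}\int_0^T\!\!\int_{I_2}\phi_{x,1}\,d\widetilde N .
\]
Then $\mathcal M_{\mu_0}G^\circ=\nu_n^\circ-\nu_h$ and $\E\|G^\circ\|_{L^2}^2\lesssim(Th)^{-1}$. On $I_1$ we have $G^\circ=(Th)^{-1}\sum_l\xi_l^\circ(\cdot,1)$. Lemma~\ref{blocks}(b), integrated against $|\lambda|$, together with Lemma~\ref{blocks}(c) and \eqref{L2}, gives $\E\,\mathsf N(G-G^\circ)\lesssim\sqrt{\bar\kappa}\,a_n$. By \eqref{mult},
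\[
\E\|\mathcal M_{\mu_0}G-(\nu_n^\circ-\nu_h)\|_I\lesssim\sqrt{\bar\kappa}\,a_n .
\]
Inserting Steps 1--3 into \eqref{dec}, and using $\kappa\le\sqrt\kappa\,e^\kappa$, proves (a).

\emph{Step 4: Gaussian approximation.} We may assume $e_n\le1$, so that $\kappa\le1$. The canonical metric of $\mathbb T_n^G$ is $\lesssim|x-x'|/h$. Cover $I$ by $O(1/h)$ intervals of length $h$, and apply the inequalities of Dudley and Borell on each. This gives
\begin{equation}\label{tail}
\Prob\{\|\mathbb T_n^G\|_I>C+u\}\le Ch^{-1}e^{-u^2/2},\qquad u\ge0 .
\end{equation}
Hence $\E\|\mathbb T_n^G\|_I\lesssim\sqrt{\log T}$, and (F3) yields
\begin{equation}\label{anti}
\sup_z\Prob\bigl\{\bigl|\|\mathbb T_n^G\|_I-z\bigr|\le u\bigr\}\lesssim u\sqrt{\log T}.
\end{equation}

Let $F(z)=T\int_{I_2\cap(-\infty,z]}\nu$. The process $z\mapsto N((0,T]\times(I_2\cap(-\infty,z]))$ has the law of $\Pi_{F(z)}$. After integration by parts, $Th(\nu_n^\circ-\nu_h)$ therefore has the law of
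\[
x\mapsto-\int w_x'(z)\bigl(\Pi_{F(z)}-F(z)\bigr)dz .
\]
Replacing $\Pi_t-t$ by $B_t$ produces a Gaussian process with covariance $\Sigma$. Note that $\|w_x'\|_1=\|W'\|_1$. So (F5) couples $Th(\nu_n^\circ-\nu_h)/s$ and $\mathbb T_n^G$ within uniform distance $C\log T/\sqrt{Th}\le T^{-c}$, outside an event of probability $O(1/T)$.

By (a) and Markov's inequality, $\|Th(\widehat\nu_n-\nu_n^\circ)/s\|_I\le\bar\kappa^{1/4}$ outside an event of probability $\lesssim\bar\kappa^{1/4}\sqrt{\log T}\le e_n$. Now \eqref{anti} gives the first bound in (b). The second follows from \eqref{anti} and \eqref{bias}, because $\|Th(\nu_h-\nu)/s\|_I\lesssim h^r\sqrt{Th}$. \qed

\subsection{Proof of Theorem \ref{thm2}}\label{sec:p2}

We may assume that $e_n$ is smaller than a suitable constant. Let $\eta_l(x)=\int_{\mathcal T_l}\int\bar w_x\,d\widetilde N$. We regard $\eta(x)$ and $\widehat\eta(x)$ as vectors indexed by $l$, with Euclidean norm $|\cdot|_2$.

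\emph{Step 1: covariance estimation.} Lemma~\ref{max} applies to $(\eta_l)$ on $I$ with $v\lesssim1$. It gives
\begin{equation}\label{oracle}
\E\|\nu_n^\circ-\nu_h\|_I\lesssim a_n,\qquad\E\sup_{x,y\in I}|\eta(x)\cdot\eta(y)-\Sigma(x,y)|\lesssim\sqrt{\bar\kappa}\,Th .
\end{equation}

Let $\Gamma_h$ be the convolution kernel of $\mathcal M_{\mu_0}$. It is a rescaled Schwartz function, $\|\Gamma_h\|_1\lesssim1$, and $w_x=\int\Gamma_h(x-x')\phi_{x',1}\,dx'$. Thus, for $x\in I$,
\[
\bar w_x=\int_{I_1}\Gamma_h(x-x')\,\phi_{x',1}\,dx'+O(T^{-2})1_{I_2}.
\]
Put $U=\sum_{i,j}1_{I_2}(Y_{i,j})+N((0,T]\times I_2)+T$. Chebyshev's inequality gives $\E U\lesssim T$. By Lemma~\ref{local}, the mean subtracted in $\xi_{i,l}(x',1)$ is $O(h|\mathcal T_l|)$ for $x'\in I_1$. Take $\zeta_l$ from Lemma~\ref{blocks}(b) with $t=1$. Minkowski's inequality gives
\[
\sup_{x\in I}|\widehat\eta(x)-\eta(x)|_2\lesssim\Bigl\|\sum_l\zeta_l^2\Bigr\|_{I_1}^{1/2}+h\sqrt T\log T+T^{-2}U .
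\]
The right side has expectation $\lesssim\sqrt{\bar\kappa Th}$.

Set $u=\bar\kappa^{3/8}(\log T)^{-1/2}$, so that $\sqrt{\bar\kappa}/u=e_n$. By Markov's inequality, there is an event of probability at least $1-Ce_n$ on which $U\le T^2$ and
\begin{equation}\label{cov}
\sup_{x,y\in I}|\widehat\eta(x)\cdot\widehat\eta(y)-\Sigma(x,y)|\lesssim uTh .
\end{equation}
We work on this event. In particular $\|\widehat s_n/s-1\|_I\lesssim u$.

\emph{Step 2: the bootstrap law.} Given the data, $\widehat{\mathbb T}_n^{MB}$ is a centred Gaussian process with unit variances. By \eqref{cov}, its covariance is within $Cu$ of that of $\mathbb T_n^G$. Since $U\le T^2$ and $h\ge1/T$, both processes have canonical metric $\lesssim T^3|x-x'|$. By Dudley's bound, restriction to a $T^{-5}$-net of $I$ changes either supremum norm by $O(T^{-2}\sqrt{\log T})$ in mean.

Apply (F4) to the values on the net and their negatives, and then use Markov's inequality and \eqref{anti}. The Kolmogorov distance between the conditional law of $\|\widehat{\mathbb T}_n^{MB}\|_I$ and the law of $\|\mathbb T_n^G\|_I$ is then
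\[
\lesssim(u\log^2T)^{1/3}+T^{-1/2}\lesssim e_n .
\]
Let $c_n^G$ be the quantile function of $\|\mathbb T_n^G\|_I$, whose law is continuous by \eqref{anti}. With \eqref{tail} we obtain
\begin{equation}\label{quant}
c_n^G(1-\tau-Ce_n)\le\widehat c_n\le c_n^G(1-\tau+Ce_n)\le\sqrt{2\log(1/h)}+C .
\end{equation}

\emph{Step 3: coverage and width.} On the event from Step 1, the event that the band covers $\nu$ lies between the two events
\[
\bigl\{\|Th(\widehat\nu_n-\nu)/s\|_I\le c_n^G(1-\tau\pm Ce_n)\pm Cu\sqrt{\log T}\bigr\}.
\]
Since $u\log T\le e_n$, Theorem~\ref{thm1}(b) and \eqref{anti} give the stated coverage error. The same argument shows that $\nu_h$ is covered with probability $1-\tau+O(e_n)$. By \eqref{bias}, this proves the claim about the enlarged band. The length bound follows from \eqref{bias}, \eqref{cov} and \eqref{quant}. \qed

\subsection{Proof of Theorem \ref{thm3}}

\subsubsection*{Part (a)}
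Let $h=A\bar h$ with $A\ge2$. Since $\kappa_*\le T^2$, we have $\kappa\le A^{-2}\log(e+\kappa_*)\le\log T$. As $p>2+1/r$, Assumption~\ref{A} holds with a smaller $\varepsilon$ and a large $M$, neither depending on $A$. Theorem~\ref{thm1}(a), \eqref{bias} and \eqref{oracle} give
\[
\E\bigl[\|\widehat\nu_n-\nu\|_I1_{\Omega_n}\bigr]\lesssim h^r+e^{C_1\kappa}a_n,\qquad\Prob(\Omega_n^c)\lesssim e^{C_1\kappa}T^{-1/2},
\]
with $C_1$ independent of $A$.

Take $A^2\ge8C_1$. Then $e^{C_1\kappa}\le(e+\kappa_*)^{1/8}$, so $\Prob(\Omega_n^c)\lesssim T^{-1/4}$. Moreover,
\[
(h/h_*)^2\ge1+\frac{\kappa_*}{\log(e+\kappa_*)}\gtrsim(e+\kappa_*)^{1/2},
\]
and hence $a_n=h^r(h_*/h)^{r+1/2}\lesssim h^r(e+\kappa_*)^{-1/8}$. Markov's inequality finishes the proof.

\subsubsection*{Part (b)}
We use Fano's inequality in the following form. If $\mathrm{KL}(P_m,P_0)\le\mathsf k$ for $m=1,\dots,J$, then every test among $P_1,\dots,P_J$ has average error probability at least $1-(\mathsf k+\log2)/\log J$. We also use that the divergence between Poisson processes with intensities $f$ and $f_0$ is at most $\int(f-f_0)^2/f_0$.

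\emph{Step 1: the alternatives.} Let $\nu_0$ be the probability density proportional to $(1+z^2)^{-m_0}$, where $m_0$ is an integer with $2m_0>p+3+\varsigma$. Let $\chi$ be an even real Schwartz function with $\chi(0)=1$ and with $\varphi_\chi$ supported in $\{1\le|u|\le2\}$. For constants $a,b\in(0,1]$ to be chosen, put $h=b\bar h$ and
\[
\nu_m=\nu_0+ah^r\chi((\cdot-x_m)/h),\qquad m=1,\dots,J .
\]
The $J\asymp1/h$ points $x_m\in I$ are spaced by a large multiple of $h$, so that $\|\nu_m-\nu_{m'}\|_I\ge ah^r/2$ for $m\ne m'$.

For large $T$ we have $\nu_0/2\le\nu_m\le2\nu_0$, and $\nu_m$ is a probability density with mean zero and bounded $C^r$-norm. So $(0,1,\nu_m)\in\mathcal P$ when $R$ is large. Under this triplet, $L$ is a standard Brownian motion plus a unit-rate compound Poisson process with jump density $\nu_m$.

\emph{Step 2: a sampling inequality.} Since $d\ge1$, we may take $\K$ continuous. Put $\mathbf K(s)=(\K(j\Delta-s))_{-2d\le j\le n}$, and let $F$ be any real linear combination of its coordinates. Then $|\varphi_F|$ is the product of $|\varphi_\K|$ and a $2\pi/\Delta$-periodic function. By \eqref{K} and the Riemann--Lebesgue lemma, $|\varphi_\K(u)|\asymp|u|^{-d-1}$ for large $|u|$. Thus, for $|u|\le\pi/\Delta$ and $u_l=u+2\pi l/\Delta$,
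\[
\sum_{l\in\mathbb Z}u_l^2|\varphi_\K(u_l)|^2\lesssim\Delta^{-2}|\varphi_\K(u_0)|^2+\Delta^{2d}\lesssim\Delta^{-2}\bigl(|\varphi_\K(u_0)|^2+|\varphi_\K(u_1)|^2\bigr).
\]
Plancherel's identity gives $\|F'\|_2\lesssim\Delta^{-1}\|F\|_2$. On each cell $Q=[j\Delta,(j+1)\Delta)$,
\[
\Delta\sup_QF^2\le2\int_QF^2+2\Delta^2\int_Q(F')^2 .
\]
Fix an integer $J_0>1/\varepsilon$. Summing over the cells, we find a constant $v>0$ such that
\begin{equation}\label{sampling}
v\Delta\sum_l\mathbf K(t_l)\mathbf K(t_l)^\top\preceq\int\mathbf K(s)\mathbf K(s)^\top ds
\end{equation}
for every configuration $(t_l)$ with at most $J_0$ points in each cell.

\emph{Step 3: the Brownian part blurs the jump sizes.} Since $\K$ has compact support, the data depend on $L$ only through an interval of length $T+O(1)$. Let $(t_l,z_l)$ be the jumps in this interval. The data vector is $\sum_lz_l\mathbf K(t_l)+\mathbf G$, where $\mathbf G$ is an independent centred Gaussian vector whose covariance is the right side of \eqref{sampling}.

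The probability that some cell contains more than $J_0$ jumps is $O(T\Delta^{J_0})=o(1)$. Otherwise, conditionally on the jumps, the data have the law of
\[
\sum_l\bigl(z_l+\sqrt{v\Delta}\,\epsilon_l\bigr)\mathbf K(t_l)+\mathbf G' .
\]
Here the $\epsilon_l$ are independent standard normal variables. The vector $\mathbf G'$ is centred Gaussian and independent of them, with covariance equal to the difference of the two sides of \eqref{sampling}. That covariance depends only on $(t_l)$.

Let $P_m$ be the law of the Poisson process $(t_l,z_l+\sqrt{v\Delta}\,\epsilon_l)$. Its intensity is $ds\,\widetilde\nu_m(z)dz$, where $\widetilde\nu_m=\nu_m*\mathcal N(0,v\Delta)$. We have shown that, up to $o(1)$ in total variation, the law of the data is the image of $P_m$ under a Markov kernel that does not depend on $m$. It therefore suffices to bound the testing error among the $P_m$.

\emph{Step 4: the divergences.} Put $\theta=v\Delta/h^2$. Then
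\[
\widetilde\nu_m-\widetilde\nu_0=ah^r\chi_\theta((\cdot-x_m)/h),\qquad\varphi_{\chi_\theta}(u)=\varphi_\chi(u)e^{-\theta u^2/2}.
\]
Because $\varphi_\chi$ vanishes on $[-1,1]$, each derivative of $\varphi_{\chi_\theta}$ is $O(e^{-\theta/4})$. Hence $|\chi_\theta(y)|\lesssim e^{-\theta/4}(1+y^2)^{-m_0}$. Since $\widetilde\nu_0\gtrsim\nu_0$,
\[
\mathrm{KL}(P_m,P_0)\lesssim a^2Th^{2r+1}e^{-\theta/2}=a^2(h/h_*)^{2r+1}e^{-\theta/2}\log T .
\]
If $\Delta/\log(e+\kappa_*)\le h_*^2$, then $h\le\sqrt2h_*$. Otherwise $(h/h_*)^2\le2\kappa_*$ and $\theta/2\ge v\log(e+\kappa_*)/(4b^2)$. Choose $b$ so that $v/(4b^2)\ge r+1/2$. In both cases the divergence is $\lesssim a^2\log T$.

As $\log J\gtrsim\log T$, Fano's inequality gives an average testing error of at least $1-\tau/2$ when $a$ is small. An estimator with error less than $ah^r/4$ identifies $m$. This proves (b).

\subsubsection*{Part (c)}
By symmetry, assume that $I$ contains an interval of positive numbers. Now put $\theta=\alpha/(1-\alpha)$ and $h=(\log T/T)^{1/(2r+3)}$, and let
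\[
\nu_m(z)=\nu_0(z)+ah^r|z|^\theta\,V'((z-x_m)/h),\qquad m=1,\dots,J .
\]
The $J\asymp1/h$ perturbations are chosen with disjoint supports in that interval. Take $\sigma=1$ and $\gamma=\int z\nu_m$. These triplets lie in $\mathcal P$, and $\|\nu_m-\nu_{m'}\|_I\gtrsim ah^r$ for $m\ne m'$.

By \eqref{X}, $X$ is the sum of a Brownian motion whose variance does not depend on $m$ and an independent compound Poisson process. The L\'evy density $\nu_m^X$ does not depend on $m$ on $(-\infty,0)$. For $x>0$,
\[
\nu_m^X(x)=\frac{2x^{\theta-1}}{1-\alpha}\int_x^\infty z^{-\theta}\nu_m(z)\,dz=\nu_0^X(x)-\frac{2a\,x^{\theta-1}}{1-\alpha}\,h^{r+1}V\Bigl(\frac{x-x_m}h\Bigr).
\]
The function $\nu_0^X$ is bounded away from zero on $I$. So the law of $(X_t)_{t\le T}$ under $\nu_m$ has divergence $\lesssim a^2Th^{2r+3}=a^2\log T$ from its law under $\nu_0$. Fano's inequality with small $a$ completes the proof. \qed

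\end{document}
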